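# The Stabilizing Solution of Periodic Regime-Switching Game-Theoretic Riccati Differential Equations Is PSPACE-Hard to Compute

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the bit complexity of regime-switching stochastic game-theoretic Riccati differential equations with periodic coefficients. Suppose that the data and a bound on the condition number are given explicitly in binary. Then approximating the stabilizing solution is PSPACE-complete, and so is distinguishing equations that meet the bound from equations with no stabilizing solution. Hardness holds with one active player, identity weights, no Brownian noise, and a drift that takes two values per period. In particular, mean-square stabilizability of periodic Markov jump linear systems is PSPACE-hard. In this one-player, piecewise constant class, the decision problem becomes polynomial if periodicity, switching or control is removed. With two players, deciding existence exactly is PSPACE-hard even when the state is scalar, all coefficients are bounded by 9, and time enters only through $\cos t$ and $\sin t$.

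**Keywords:** Game-Theoretic Riccati Differential Equations; Stabilizing Solutions; Regime Switching; Periodic Coefficients; Computational Complexity

## 1 Introduction

In a zero-sum linear-quadratic stochastic differential game with regime switching, two opponents steer a linear Itô equation whose coefficients are selected by a finite Markov chain. On an infinite horizon, their feedback laws are read off from the stabilizing solution of a coupled system of game-theoretic Riccati differential equations (GTRDEs).

For periodic coefficients, Dragan, Aberkane and Morozan [2] gave sufficient conditions for this solution to exist. Dragan and Aberkane [3] approximated it in the $H_\infty$ case by a sequence of deterministic Riccati equations, and Wang [1] extended that scheme to general games. These are convergence results, and they leave open how much work the computation requires.

Neighbouring problems suggest that the work should be small. Jump systems with constant coefficients are handled by linear matrix inequalities (LMIs) [5]. Deterministic systems with piecewise constant coefficients are handled by doubling [6, 7]. One would therefore hope for an algorithm that is polynomial in the dimensions and in the number of digits of the data, the condition number and the answer.

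To the best of our knowledge, no obstruction to such an algorithm was known. Earlier hardness results rely on other features:

- structured controllers or uncertain models [8];
- partial observation [9];
- finite action sets over a horizon written in binary [10];
- right-hand sides defined by programs [11];
- succinctly described matrices of exponential size [12, 13].

Here the matrices are explicit, the state and the regime are observed, and the controls are unconstrained.

This paper shows that the desired algorithm exists if and only if P = PSPACE. For the explicit binary encoding of Section 2.2, we prove the following.

1. Given a condition bound, approximating the stabilizing solution is PSPACE-complete. So is the corresponding promise version of the existence problem (Theorem 3.1). The hard instances for approximation can be chosen to satisfy the hypotheses of [1].
2. Mean-square stabilizability is PSPACE-hard, both for periodic jump systems and for periodic Itô systems (Corollary 3.2).
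3. For two players, exact existence is PSPACE-hard with a scalar state and bounded coefficients (Theorem 3.3).
4. For one player with identity weights, no noise and piecewise constant coefficients, the promise problem is polynomial once periodicity, switching or control is absent (Proposition 4.1).

Both reductions store the variables of a quantified Boolean formula in phases that rotate at widely separated speeds. A random waiting time averages out the fastest phase, and the Riccati nonlinearity combines the results. Encoding Boolean problems in trigonometric polynomials goes back to Plaisted [16]. The second reduction also uses arithmetization, as in Shamir [17]. Its simulation of arithmetic by a monotone system follows the idea of Etessami and Yannakakis [18].

Section 2 defines the equations and the computational problems. Section 3 states and proves the main results. Section 4 treats the tractable cases and records the limitations.

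## 2 Preliminary

### 2.1 Notation

- $|\cdot|$ is the Euclidean norm, and $e_1,e_2,\dots$ are the coordinate vectors.
- $\|\cdot\|$ is the spectral norm. For a function, it is the supremum of that norm over all arguments.
- $\succeq$ is the semidefinite order. Inequalities between functions hold pointwise.
- $\mathfrak N=\{1,\dots,N\}$ is the set of regimes, and $\mathrm i$ is the imaginary unit.
- Constants in $O(\cdot)$ are absolute.

### 2.2 The Equations and the Computational Problems

Let $\eta_t$ be a Markov chain on $\mathfrak N$ with generator $(q_{ij})$, independent of the Brownian motions $w_1,\dots,w_r$. The state $x\in\mathbb R^n$ obeys

$$dx=(A_0x+B_0u)\,dt+\sum_{k=1}^r(A_kx+B_ku)\,dw_k,$$

with coefficients evaluated at $(t,\eta_t)$. The control is $u=(u_1,u_2)\in\mathbb R^{m_1+m_2}$. Player 1 maximizes, and Player 2 minimizes, the expected integral of $x^\top Mx+2x^\top Lu+u^\top Ru$.

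For a tuple $X=(X(i))_{i\in\mathfrak N}$ of symmetric matrices, define in regime $i$

$$\mathcal H[X]=\begin{pmatrix}M+A_0^\top X(i)+X(i)A_0+\sum_jq_{ij}X(j)&L+X(i)B_0\\ L^\top+B_0^\top X(i)&R\end{pmatrix}+\sum_{k=1}^r(A_k\ B_k)^\top X(i)(A_k\ B_k).$$

In terms of its blocks, put $F_X=-\mathcal H_{uu}^{-1}\mathcal H_{ux}$ and $\mathcal R[X]=\mathcal H_{xx}+\mathcal H_{xu}F_X$. The GTRDEs of [1] are

$$\dot X+\mathcal R[X]=0.\tag{1}$$

**Assumption 2.1.** The coefficients have period $2\pi$. The period is cut at finitely many rational points of $[0,6]$. On each piece, every matrix entry is a rational linear combination of $1,t,\cos t,\sin t$. The rates $q_{ij}$ are rational constants. All these numbers are listed in binary.

Jumps between pieces are allowed, but every lower bound below also holds for continuous coefficients.

**Definition 2.2.** A bounded solution $\tilde X$ of (1) on $[0,\infty)$ is *stabilizing* if:

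1. $\mathcal H_{uu}[\tilde X]$ has a bounded inverse, $m_1$ negative eigenvalues and $m_2$ positive eigenvalues;
2. the feedback $u=F_{\tilde X}x$ makes the system exponentially stable in mean square.

For $K\ge1$, the equation is *$K$-regular* if it has a stabilizing solution with $\|\tilde X\|\le K$ and $\|\mathcal H_{uu}[\tilde X]^{-1}\|\le K$, and the closed loop satisfies

$$\mathbb E\int_t^\infty|x(s)|^2ds\le K|x(t)|^2\tag{2}$$

from every initial time, regime and state.

Every equation with a stabilizing solution is $K$-regular for some $K$. We study two promise problems, in which $K$ and $\varepsilon$ are written in binary.

- **Value.** Given a $K$-regular equation, $K$ and $\varepsilon>0$, compute $\tilde X(0,\cdot)$ to within $\varepsilon$.
- **Existence.** Given an equation and $K$, distinguish the case that it is $K$-regular from the case that it has no stabilizing solution.

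We write $\kappa\ge2$ for a common bound on $K$, the dimensions, $N$, $r$, the rates, the coefficients and their derivatives on each piece. It can be chosen so that $\log\kappa$ is polynomial in the input length.

**Definition 2.3.** A *regulator* is an instance in which $m_1=1$, $u_1$ does not enter the dynamics, $B_k=0$ for $k\ge1$, $M=I$, $L=0$ and $R=\operatorname{diag}(-1,I)$. For regulators we write $u$ for $u_2$, so the running cost is $|x|^2+|u|^2$.

### 2.3 Some Useful Preliminary Results

For any bounded feedback, a bound of the form (2) is equivalent to exponential mean-square stability [4]. Indeed, the matrix of the left side of (2) is a uniformly positive Lyapunov function.

Put $A_k^X=A_k+B_kF_X$ and

$$\mathcal L_{X,X'}[Z](i)=(A_0^{X'})^\top Z(i)+Z(i)A_0^X+\sum_{k=1}^r(A_k^{X'})^\top Z(i)A_k^X+\sum_jq_{ij}Z(j),\qquad \mathcal L_X=\mathcal L_{X,X}.$$

Since $\mathcal H[X]\binom{I}{F_X}=\binom{\mathcal R[X]}{0}$, we have

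$$\mathcal R[X]-\mathcal R[X']=\mathcal L_{X,X'}[X-X'].\tag{3}$$

**Lemma 2.4** (see [2, 3])**.** *There is at most one stabilizing solution. It is periodic, and it is constant if the coefficients are constant.*

*Proof.* Let $X,X'$ be stabilizing solutions, with closed-loop trajectories $x,x'$. By (3) and Itô's formula, $\mathbb E\,x'^\top(X-X')x$ is constant in time. It tends to zero by the Cauchy–Schwarz inequality, so $X=X'$. The remaining claims follow by translating time. ∎

**Lemma 2.5.** *There is an absolute constant $c$ with the following property. Let $X,Y$ be periodic, symmetric and Lipschitz, and let $\mathcal H_{uu}[X]$ have the inertia in Definition 2.2. Suppose that, almost everywhere,*

$$\|X\|,\ \|\mathcal H_{uu}[X]^{-1}\|\le2\kappa,\qquad0\preceq Y\preceq2\kappa I,$$

$$\dot Y+\mathcal L_X[Y]\preceq-\tfrac12I,\qquad\|\dot X+\mathcal R[X]\|\le\delta\le\kappa^{-c}.$$

*Then the stabilizing solution exists, and $\|\tilde X-X\|\le8\kappa\delta$.*

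*Proof.* The function $Y$ shows that $F_X$ satisfies (2) with constant $4\kappa$. Hence $\dot Z+\mathcal L_X[Z]+C=0$ has a unique bounded solution $Z=\mathcal G[C]$, and $\|\mathcal G\|\le4\kappa$. The function $X+\Delta$ solves (1) if

$$\Delta=\mathcal G\big[\dot X+\mathcal R[X+\Delta]-\mathcal L_X[\Delta]\big].$$

At $\Delta=0$ the right side has norm at most $4\kappa\delta$. By (3), its Lipschitz constant on the ball $\|\Delta\|\le8\kappa\delta$ is $\kappa^{O(1)}\delta$. For large $c$ it is therefore a contraction of that ball.

On the ball, the inertia of $\mathcal H_{uu}$ is unchanged and $\dot Y+\mathcal L_{X+\Delta}[Y]\preceq-\frac14I$. Thus the fixed point gives a stabilizing solution. ∎

The next lemma is standard linear-quadratic theory [4].

**Lemma 2.6.** *For a regulator, the following are equivalent:*

1. *the stabilizing solution exists;*
2. *some bounded state feedback is mean-square exponentially stabilizing;*
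3. *for some $K\ge1$, every initial condition $(t,i,x)$ admits an adapted control of cost at most $K|x|^2$.*

*In that case the equation is $K$-regular. Moreover, $\tilde X\succ0$ is the matrix of the optimal cost, and it is the increasing limit of the finite-horizon optimal costs.*

Our reductions start from a formula

$$\Phi=\mathsf Q_1b_1\cdots\mathsf Q_db_d\ \phi(b),\qquad b_j\in\{\pm1\},\quad\mathsf Q_j\in\{\forall,\exists\},$$

where $\phi$ is built from literals $[b_j=\beta]$ by binary AND and OR. Deciding whether $\Phi$ is true is PSPACE-complete [14]. We write $\Phi_j(b_1,\dots,b_j)$ for the formula with its first $j$ quantifiers removed.

## 3 The Main Results

### 3.1 Statements

**Theorem 3.1.** *Under Assumption 2.1:*

1. *Value and Existence can be solved in polynomial space.*
2. *Both are PSPACE-hard for regulators with $r=0$, $m_2=1$, $B_0$ independent of time, and*
$$A_0(t,i)=A(i)+g(t)A'(i).$$
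*The scalar function $g$ can be taken to be either a rectangular pulse or a continuous triangular pulse.*
3. *For these regulators, Value remains PSPACE-hard when the chain is acyclic and $\varepsilon=1$. So does estimating one diagonal entry of $\tilde X$ to within a factor of 100.*

**Corollary 3.2.** *Under Assumption 2.1, deciding mean-square stabilizability is PSPACE-hard for periodic Markov jump linear systems without noise. It is also PSPACE-hard for periodic Itô systems with one regime and state-dependent noise.*

These instances contain numbers of exponential magnitude. For the exact existence question with two players, large numbers are not needed.

**Theorem 3.3.** *Deciding whether (1) has a stabilizing solution is PSPACE-hard under all of the following restrictions together:*

- *$n=m_1=m_2=1$, $r=0$, $L=0$, $R=\operatorname{diag}(-1,1)$ and $M\ge0$;*
- *the chain is acyclic;*
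- *four regimes have the weights $M=8\pm\cos t$ and $M=8\pm\sin t$;*
- *every other coefficient and every rate is a constant in $\frac12\mathbb Z\cap[-9,9]$.*

### 3.2 A Polynomial-Space Algorithm

*Proof of Theorem 3.1(1).* Put $\delta=\min\{\kappa^{-c},\varepsilon/(8\kappa)\}$, with $\varepsilon=1$ for Existence. Let $p$ be a sufficiently large polynomial in the input length.

A nondeterministic machine divides each piece of the period into $2^p$ equal cells. It guesses the values of $X$ and $Y$ at successive grid points, to $3p$ binary places. It stores only the values at time $0$ and at the ends of the current cell. For the piecewise linear interpolants, it checks that:

- the slopes are at most a fixed large power of $\kappa$;
- the hypotheses of Lemma 2.5 hold at the left end of each cell, with margin $2^{-p/2}$;
- the values at $0$ and $2\pi$ agree.

The tested quantities vary by at most $\kappa^{O(1)}2^{-p}$ on a cell, and they can be evaluated to that accuracy in polynomial space. By Lemma 2.5, an accepting run proves that $\tilde X$ exists and that $\|\tilde X(0,\cdot)-X(0,\cdot)\|\le\varepsilon$.

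Conversely, suppose the equation is $K$-regular. Let $\tilde Y$ be the bounded solution of $\dot Y+\mathcal L_{\tilde X}[Y]=-I$, so that $\kappa^{-O(1)}I\preceq\tilde Y\preceq\kappa I$. On each piece, the first two derivatives of $\tilde X$ and $\tilde Y$ are bounded by $\kappa^{O(1)}$. Their rounded grid values therefore pass every check.

By Savitch's theorem [15], the existence of an accepting run with given initial values can be decided in deterministic polynomial space. Enumerating the initial values solves both problems. ∎

### 3.3 Design of the One-Player Reduction

**A network of means.** Start with the formula $\phi$, viewed as a graph with leaves $(j,\beta)$, and call its output node $v_d$. For $j=d,\dots,1$ and $\beta=\pm1$, add the nodes

$$w_j^\beta=\mathrm{WAIT}_j\big(\mathrm{AND}((j,\beta),v_j)\big).$$

Let $v_{j-1}$ be the AND of $w_j^+$ and $w_j^-$ if $\mathsf Q_j=\forall$, and their OR otherwise. Let $h$ be the height of $v_0$, and put

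$$D=4h+20,\qquad\alpha=4^{h-D},\qquad p_\beta(\varphi)=\Big(\frac{1+\beta\cos\varphi}2\Big)^D=\sum_{k=0}^Dc_k^\beta\cos k\varphi.$$

The coefficients are rational, and $\sum_k|c_k^\beta|=1$.

Attach to each node $v$ a function $f_v$ of the angles $\varphi_1,\dots,\varphi_d$.

- A leaf $(j,\beta)$ receives $p_\beta(\varphi_j)^2/(2\pi^2)$.
- An OR node receives the arithmetic mean of its children.
- An AND node receives their harmonic mean $2ff'/(f+f')$, with $0/0=0$.
- A $\mathrm{WAIT}_j$ node receives the average of its child over $\varphi_j$.

These functions take values in $[0,1]$. The harmonic mean is 2-Lipschitz in the maximum norm, so their Lipschitz constants are $2^{O(D)}$. The function $f_{v_j}$ depends only on $\varphi_1,\dots,\varphi_j$. In particular, $f_*=f_{v_0}$ is a number.

**Lemma 3.4.** *If $\Phi$ is false, then $f_*\le\alpha$. If $\Phi$ is true, then $f_*\ge10^5\alpha$.*

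*Proof.* Let $h_j$ be the height of $v_j$. We claim:

- if $\Phi_j(b)$ is false and $b_l\cos\varphi_l\ge0$ for all $l\le j$, then $2\pi^2f_{v_j}\le2^{h_j}4^{-D}$;
- if $\Phi_j(b)$ is true and $b_l\cos\varphi_l\ge\frac12$ for all $l\le j$, then $2\pi^2f_{v_j}\ge3^{-h_j}(9/16)^D$.

These bounds hold for literals, with height zero. The arithmetic mean lies between half the maximum and the maximum. The harmonic mean lies between the minimum and twice the minimum. Induction through $\phi$ gives the claim for $j=d$.

Assume the claim for $j$. Suppose first that $\Phi_j(b_1,\dots,b_{j-1},\beta)$ is false. Where $\beta\cos\varphi_j\ge0$, the node $v_j$ satisfies the upper bound. Elsewhere the leaf $(j,\beta)$ does. Their AND therefore satisfies it for every $\varphi_j$, and so does $w_j^\beta$.

If that formula is true, both children satisfy the lower bound where $\beta\cos\varphi_j\ge\frac12$. This is one third of the circle, so $w_j^\beta$ satisfies the lower bound. Combining the two values of $\beta$ gives the claim for $j-1$.

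Now take $j=0$. The false case is immediate. In the true case, $f_*/\alpha\ge12^{-h}(9/4)^D/20\ge10^5$. ∎

**The regulator.** Let $\rho=2^{c_0D}$, where $c_0$ is a large absolute integer. Set

$$\omega_j=\rho^{2j},\qquad\mu=\rho^{2d+1},\qquad\nu=\rho\mu,\qquad\gamma_0=\rho\nu.$$

Let $g\ge0$ be a periodic rectangular or triangular pulse, supported in $[0,1/\mu]$ modulo $2\pi$, with integral $1/\rho$ over a period.

The state is $x=(x_1,x_2,y_0,\dots,y_D)$, where $x_1,x_2\in\mathbb R$ and $y_k\in\mathbb C\cong\mathbb R^2$. For a matrix $P$ with $P^2=P$, "relax to $Px$" means the dynamics $\dot x=-\nu(I-P)x$. After a time $\tau$, this turns $x$ into

$$Px+e^{-\nu\tau}(I-P)x.\tag{4}$$

The regimes are listed in Table 1. Where two successors appear, they are equally likely. The regime $\dagger$ is specified later.

**Table 1. Regimes of the regulator.**

| Regime | Dynamics | Exit rate | Successor |
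|---|---|---|---|
| OR node | $\dot x=0$ | $\mu$ | either child |
| $\mathrm{WAIT}_j$ node | $\dot x=0$ | $\rho^{2j-1}$ | its child |
| AND node $v$ | $\dot x=e_2u$ | $\mu$ | $v^+$ or $v^-$ |
| $v^+$ | relax to $(x_1+x_2)e_1$ | $\mu$ | first child of $v$ |
| $v^-$ | relax to $(x_1-x_2)e_1$ | $\mu$ | second child of $v$ |
| leaf $(j,\beta)$ | relax to $(x_1,0,x_1c_0^\beta,\dots,x_1c_D^\beta)$ | $\mu$ | clock $j$ |
| clock $j$ | $\dot x_1=0,\ \ \dot x_2=g(t)\sum_k\operatorname{Re}y_k,\ \ \dot y_k=\mathrm ik\omega_jy_k$ | $1/\rho$ | $\dagger$ |

The dimensions, and the bit lengths of all entries, are polynomial in the length of $\Phi$.

### 3.4 Correctness of the One-Player Reduction

Let $T$ be the first time the chain enters $\dagger$, and put $\psi(x)=x_2^2+|x|^2/\rho$.

**Proposition 3.5.** *If $c_0$ is large enough, the following hold, however the regulator is continued from $\dagger$.*

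1. *Suppose $\tilde X$ exists and $\tilde X(\cdot,\dagger)\succeq\gamma e_2e_2^\top$ for some $\gamma>0$. Then*
$$\tilde X(\cdot,v_0)\succeq\gamma(f_*e_1e_1^\top-\alpha I).$$
2. *From any time $t$, state $x$ and regime in Table 1, there is a control for which*
$$\mathbb E\Big[\gamma_0^{-1}\int_t^T(|x(s)|^2+u(s)^2)\,ds+\psi(x(T))\Big]\tag{5}$$
*is $O(D)|x|^2$. From $v_0$, it is at most $(f_*+\alpha)|x|^2$.*

*Proof.* Write $f_v(t)$ for $f_v(\omega_1t,\dots,\omega_dt)$. Attach a quadratic form $Q_i(t,x)$ to each regime:

- $Q_\dagger=x_2^2$;
- for a clock, $Q_i$ is the expected value of $x_2^2$ at its exit time;
- for a node $v$, including a leaf, $Q_v=f_v(t)x_1^2$;
- $Q_{v^\pm}=f^\pm(t)(x_1\pm x_2)^2$, where $f^+,f^-$ are the functions of the children of $v$.

We proceed backwards from $\dagger$. We show that $\gamma^{-1}x^\top\tilde X(t,i)x\ge Q_i-\epsilon_i|x|^2$ in case 1, and that (5) is at most $Q_i+\epsilon_i|x|^2$ in case 2. Here $\epsilon_\dagger=1/\rho$ and

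$$\epsilon_i\le O(\epsilon')+2^{O(D)}/\rho,\tag{6}$$

where $\epsilon'$ is the largest error at a successor of $i$.

Let $\tau$ be the holding time in $i$. For the lower bounds, use dynamic programming at time $t+\tau$ and discard the running cost. For the upper bounds, continue after $t+\tau$ with the control already constructed.

*Clocks.* The mean square of the exit state is $O(D)|x|^2$. The expected running cost is $O(D\rho)|x|^2$, and $\gamma_0\ge\rho^2$. Hence $Q_i=O(D)|x|^2$ and $\epsilon_i=O(D/\rho)$.

*Other uncontrolled regimes.* The mean square of the exit state and the expected running cost are both $O(|x|^2)$. So it suffices to check that

$$\Big|\mathbb E\,Q_{\eta_{t+\tau}}\big(t+\tau,x(t+\tau)\big)-Q_i(t,x)\Big|\le2^{O(D)}|x|^2/\rho.\tag{7}$$

At exit rate $\mu$, we have $\mathbb E\,\omega_d\tau=1/\rho$ and $\mathbb Ee^{-\nu\tau}\le1/\rho$. Together with (4) and the Lipschitz bounds, this proves (7) for OR nodes and for $v^\pm$.

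At a $\mathrm{WAIT}_j$ node, the angles with index below $j$ move by at most $1/\rho$ on average. The variable $\omega_j\tau$ is exponential with rate $1/\rho$, so modulo $2\pi$ its density is $(1+O(1/\rho))/(2\pi)$. The child does not depend on later angles. This gives (7).

For a leaf, (4) lets us replace the exit state by its projection, with an expected error $O(D/\rho)|x|^2$. Start clock $j$ from that projection at any time $t'$, and let $\tau'$ be its holding time. On exit,

$$x_2=x_1\int_{t'}^{t'+\tau'}g(s)\,p_\beta\big(\omega_j(s-t')\big)\,ds.$$

Since $\omega_j$ is an integer and $p_\beta$ is even, the last factor equals $p_\beta(\omega_jt')+O(D/\rho)$ on the support of $g$. Moreover,

$$\int_{t'}^{t'+\tau'}g=\frac{\tau'}{2\pi\rho}+O(1/\rho),\qquad\mathbb E\tau'^2=2\rho^2.$$

Therefore $\mathbb Ex_2^2=\big(p_\beta(\omega_jt')^2/(2\pi^2)+O(D/\rho)\big)x_1^2$. Taking $t'=t+\tau$ proves (7).

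*AND nodes.* Put $m=(f^++f^-)/2$ and $\Delta=(f^+-f^-)/2$. Then $|\Delta|\le m$ and $f_v=m-\Delta^2/m$. The control changes only $x_2$. If its exit value is $z$, the mean of the two successor forms is

$$mx_1^2+2\Delta x_1z+mz^2.$$

For the upper bound, compute $z_*=-x_1\Delta/m$ at the entry time and use $u=-\nu(x_2-z_*)$. Since $|z_*|\le|x_1|$, the expected running cost is $O(\nu)|x|^2$. The exit value differs from $z_*$ by $O(e^{-\nu\tau}|x|)$. As $\nu/\gamma_0=1/\rho$, this gives (6).

For the lower bound, condition on the exit time. The remaining cost, divided by $\gamma$, is nonnegative and is at least

$$mx_1^2+2\Delta x_1z+(m-\epsilon')z^2-\epsilon'|x|^2.$$

If $m\le2\epsilon'$, then $f_v\le2\epsilon'$ and nonnegativity suffices. If $m>2\epsilon'$, minimize over $z$ and use

$$m-\frac{\Delta^2}{m-\epsilon'}\ge f_v-2\epsilon'.$$

In both cases the cost is at least $f_v(t+\tau)x_1^2-3\epsilon'|x|^2$, whatever the control. Averaging over $\tau$ gives (6).

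A path to $\dagger$ visits at most $2h+2$ regimes. Hence all errors are at most $2^{O(D)}/\rho$, which is at most $\alpha$ for large $c_0$. ∎

*Proof of Theorem 3.1(2) and (3).*

*Value.* Make $\dagger$ absorbing and uncontrolled. In it, let $x_2$ decay at rate $1/(2\gamma_0)$ and all other coordinates at rate $1/2$. The cost from $\dagger$ then lies between $\gamma_0x_2^2$ and $\gamma_0\psi(x)$.

By Proposition 3.5 and Lemma 2.6, the equation is $O(D\gamma_0)$-regular and

$$\big|\tilde X(0,v_0)_{11}-\gamma_0f_*\big|\le\gamma_0\alpha.$$

This entry is at most $2\gamma_0\alpha$ if $\Phi$ is false. It is at least $(10^5-1)\gamma_0\alpha$ if $\Phi$ is true. Since $\gamma_0\alpha\ge1$, either kind of approximation in part 3 decides $\Phi$.

*Existence.* Put $\Gamma=2^{D-h-2}$, so that $\alpha\Gamma^2=1/16$. In regime $\dagger$, relax to

$$Px=x_2(\Gamma e_1+e_2),$$

and jump at rate $\mu$ to a new regime $o$. In $o$, let $\dot x=0$ and jump at rate 1 to $v_0$.

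Suppose $\Phi$ is false. We have $\|P\|=\|I-P\|\le\sqrt2\,\Gamma$. By (4), a state $x$ entering $\dagger$ reaches $v_0$ with mean square at most $4\Gamma^2\psi(x)$.

Use the control of Proposition 3.5(2) on every cycle. Between successive entries into $\dagger$, the expectation of $\psi$ is multiplied by at most $8\alpha\Gamma^2=1/2$. The expected cost of a cycle is at most $\gamma_0^{O(1)}$ times its initial value of $\psi$. Summing over the cycles and applying Lemma 2.6, we find that the equation is $\gamma_0^{O(1)}$-regular.

Now suppose that $\Phi$ is true and that $\tilde X$ exists. Let $\gamma>0$ be the largest number with $\tilde X(\cdot,\dagger)\succeq\gamma e_2e_2^\top$. By periodicity,

$$\tilde X(t,o)\succeq\int_0^\infty e^{-s}\tilde X(t+s,v_0)\,ds\succeq W:=e^{-2\pi}\int_0^{2\pi}\tilde X(s,v_0)\,ds\succeq0.$$

Proposition 3.5(1) and Lemma 3.4 give

$$(Px)^\top W(Px)\ge2\pi e^{-2\pi}\gamma(f_*-2\alpha)\Gamma^2x_2^2\ge4\gamma x_2^2.$$

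Let $\zeta=e^{-\nu\tau}$, where $\tau$ is the holding time in $\dagger$. Then $\mathbb E\zeta=1/(1+\rho)$ and $\mathbb E\zeta^2=1/(1+2\rho)$. For any vectors $a$ and $b$, completing the square in $b$ gives

$$\mathbb E(a+\zeta b)^\top W(a+\zeta b)\ge\Big(1-\frac{(\mathbb E\zeta)^2}{\mathbb E\zeta^2}\Big)a^\top Wa\ge\tfrac12a^\top Wa.$$

Take $a=Px$ and $b=(I-P)x$. We obtain $\tilde X(\cdot,\dagger)\succeq2\gamma e_2e_2^\top$, contradicting the choice of $\gamma$. So there is no stabilizing solution.

Since PSPACE is closed under complement, the proof is complete. ∎

*Proof of Corollary 3.2.* The first claim follows from the reduction for Existence and Lemma 2.6.

For the second, give each regime its own block of the state and of the control. Block $i$ has drift matrix $A_0(t,i)+\frac12q_{ii}I$ and input matrix $B_0(i)$. Every nonzero rate $q_{ij}$ with $i\ne j$ is a power of two, hence a sum of at most two rational squares. For each such square $s^2$, add a noise matrix that maps block $i$ to block $j$ with factor $s$.

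The finite-horizon Riccati solution of this one-regime regulator is block diagonal, and its blocks are those of the jump system. By Lemma 2.6, the two systems are stabilizable together. ∎

**Remark 3.6.** With the triangular pulse, the acyclic regulator satisfies the hypotheses of the convergence theorem in [1]. The choice $M=I$ gives the weight condition and detectability. The optimal feedback, with zero gain on $u_1$, belongs to the set $\mathcal A^\Sigma$ of that paper.

When $r=0$, the iteration in [1] computes each regime from the previous iterates at its successors. On an acyclic chain it therefore reaches $\tilde X$ after at most $N$ outer steps. The difficulty lies in the periodic coefficients that one deterministic subproblem passes to the next, so accelerating the outer iteration cannot remove it.

### 3.5 Scalar Games with Bounded Coefficients

We now prove Theorem 3.3. The parameters of Section 3.3 are no longer in use.

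Take $n=1$, $r=0$, $L=0$ and $R=\operatorname{diag}(-1,1)$. Choosing $B_0=(1,0)$, $(0,0)$ or $(0,1)$ gives the quadratic term $\sigma X^2$ in (1), with $\sigma=1$, $0$ or $-1$ respectively.

A *gate* is a regime specified by $\sigma$ and a list $J$ of at most six earlier regimes, repetitions allowed. It jumps to each member of $J$ at rate 1, and has

$$2A_0=|J|-8-2\sigma,\qquad M=8-|J|+\sigma.$$

Its *signal* $s=X-1$ then satisfies

$$-\dot s=-8s+\sum_{j\in J}s_j+\sigma s^2.\tag{8}$$

Four *sources* have $J$ empty, $\sigma=0$ and $A_0=-4$, with $M=8\pm\cos t$ or $M=8\pm\sin t$. A pair of real signals is regarded as one complex signal. Put

$$\mathcal Fw(t)=\int_0^\infty e^{-8\tau}w(t+\tau)\,d\tau,\qquad\text{so that}\qquad\mathcal Fe^{\mathrm i\xi t}=\frac{e^{\mathrm i\xi t}}{8-\mathrm i\xi}.$$

**Lemma 3.7.** *Every network of sources and gates has a stabilizing solution. Its signals have norm at most $1/8$, and the norm of a gate's signal is at most the largest norm of its inputs.*

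*Networks can be built so that, given complex signals $s,s'$, a bounded number of further gates produces $\bar s$, $\mathcal Fs$, $\mathcal F(s\pm s')$, and a signal $s\star s'$ with*

$$s\star s'=2\mathcal F^2(\mathcal Fs\cdot\mathcal Fs')+O\big(\|s\|\,\|s'\|(\|s\|+\|s'\|)\big).\tag{9}$$

*Proof.* For periodic $w$ with $\|w\|\le7$, the map $s\mapsto\mathcal F(w+\sigma s^2)$ is a contraction of the unit ball. Its fixed point has $\|s\|\le\|w\|/7$. This solves (8) one regime after another and gives the norm bounds.

In closed loop, the moments $\mathbb E[x^2\mathbf 1_{\eta_t=i}]$ satisfy a triangular linear system with diagonal entries $-8+2\sigma s\le-6$. The solution is therefore stabilizing.

Build every gate together with a twin that has parameter $-\sigma$ and the twins of the original inputs. The sources already come in such pairs. The twin's signal is $-s$, so inputs may be used with either sign. This gives conjugation and the linear operations.

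Let $G(w)$ be the fixed point for $\sigma=1$. It is bounded and holomorphic on the complex ball $\|w\|<7$, and

$$G(w)=\mathcal Fw+\mathcal F\big((\mathcal Fw)^2\big)+O(\|w\|^3).$$

For real signals $s,s'$,

$$G(s+s')-G(s)-G(s')=\int_0^1\!\!\int_0^1G''(as+bs')[s,s']\,da\,db.$$

By Cauchy's estimates, this equals $2\mathcal F(\mathcal Fs\cdot\mathcal Fs')$ up to the error in (9). The real and imaginary parts of a complex product each need two such expressions, that is, six terms. A gate with $\sigma=0$ adds them and applies $\mathcal F$ once more. ∎

For a Laurent polynomial in $z_1,\dots,z_d$, let $\|\cdot\|_1$ be the sum of the moduli of its coefficients. Let $\Pi_j$ delete every monomial that involves any of $z_j,\dots,z_d$.

**Lemma 3.8.** *From $\Phi$ one can construct in polynomial time a circuit with inputs $1,z_j^{\pm1}$ and operations $f\pm f'$, $f/2$, $ff'$, $\Pi_jf$. Its output is $-1$ if $\Phi$ is true and $+1$ otherwise. All its intermediate values satisfy $\|f\|_1\le\Theta$, where $\log\Theta$ is polynomial in the length of $\Phi$.*

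*Proof.* Replace the literal $[b_j=\beta]$ by $(2+\beta z_j+\beta z_j^{-1})/4$. Replace AND by $ff'$ and OR by $f+f'-ff'$. This turns $\phi$ into a polynomial $P_d$.

Obtain $P_{j-1}$ by applying AND or OR, according to $\mathsf Q_j$, to the two restrictions $P_j|_{z_j=\pm1}$. Each $P_j$ maps the unit torus into $[0,1]$ and agrees with $\Phi_j$ at the points with coordinates $\pm1$. The output is $1-2P_0$.

Let $\Lambda=2^e$ be the least power of two exceeding $2^d$ times the length of $\phi$. All exponents in $P_j$ have modulus below $\Lambda$. Hence

$$P_j|_{z_j=\beta}=\Pi_j\Big[P_j\cdot z_j^{-\Lambda}\prod_{l=0}^e\big(1+(\beta z_j)^{2^l}\big)\Big],$$

because the factor multiplying $P_j$ is $\sum_{k=-\Lambda}^{\Lambda-1}(\beta z_j)^k$. Repeated squaring computes that factor in $O(e)$ operations.

Every intermediate value is bounded by $2\Lambda$ on the torus and has exponents of modulus at most $2\Lambda$. So we may take $\Theta=2\Lambda(4\Lambda+1)^d$. ∎

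Each gate applies the filter $\mathcal F$, which distorts oscillating signals. We avoid the distortion by placing them on a much faster carrier wave, where $\mathcal F$ acts almost as a scalar.

**Proposition 3.9.** *From $\Phi$ one can construct in polynomial time a network containing a real signal $w$ that is everywhere negative if $\Phi$ is true, and everywhere positive otherwise.*

*Proof.* Let $S$ be the size of the circuit in Lemma 3.8, and let $\rho$ be a power of two to be chosen. Set

$$\omega_j=\rho^{2j},\qquad\lambda_j=\rho^{2j-1},\qquad\Omega=\rho^{2d+1}.$$

Evaluate Laurent polynomials at $z_j=e^{\mathrm i(\omega_jt+\theta_j)}$, with phases $\theta_j$ specified below.

*Types.* Say that a signal $s$ has *type* $(c,\xi,f)$ with *error* $\epsilon$ if $c\ne0$ and

$$\|s-ce^{\mathrm i\xi t}f\|\le\epsilon|c|.$$

We call $\xi$ its frequency and $f$ its envelope. Define a linear operator on envelopes by

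$$T_\xi z^k=\frac{8-\mathrm i\xi}{8-\mathrm i(\xi+k\cdot\omega)}\,z^k.$$

Then $\mathcal Fs$ has type $(c/(8-\mathrm i\xi),\xi,T_\xi f)$. If $s'$ has type $(c',\xi',f')$, then in view of (9) we assign to $s\star s'$ the type

$$\Big(\frac{2cc'}{(8-\mathrm i\xi)(8-\mathrm i\xi')(8-\mathrm i\xi-\mathrm i\xi')^2},\ \ \xi+\xi',\ \ T_{\xi+\xi'}^2(T_\xi f\cdot T_{\xi'}f')\Big).\tag{10}$$

The errors are bounded at the end of the proof.

*Carriers.* A *carrier* is a signal with envelope 1. Passing the sources through a chain of linear gates gives the exact carrier $(8-\mathrm i)^{-p}e^{\mathrm it}$, where $p$ will be chosen last. All later signals are built from this one, so their norms are $O(8^{-p})$.

Since $T_\xi1=1$, products and conjugates of carriers are carriers. A carrier of any nonzero integer frequency $\xi$ is therefore obtained in $O(1+\log|\xi|)$ operations.

*Simulation of the circuit.* Represent a circuit value $f$ by a pair $(s,s_0)$ of types $(c,\xi,\hat f)$ and $(c,\xi,1)$, where $\xi\ge\Omega$ and $\hat f$ approximates $f$.

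Let $a$ be a carrier of frequency $2\Omega$. The pair $(a,a)$ represents 1.

Let $a_j$ be a carrier of frequency $\omega_j/2$. The carriers $a_j\star a$ and $\bar a_j\star a$ differ in frequency by $\omega_j$. By (10), the ratio of their amplitudes $c$ has modulus $1+O(1/\rho)$. Define $\theta_j$ as the argument of this ratio. Then this pair represents $z_j$, and the reversed pair represents $z_j^{-1}$.

The operations are implemented as follows.

- Product: $(s\star s',\ s_0\star s_0')$.
- Sum or difference: $\big(\mathcal F(s\star s_0'\pm s_0\star s'),\ \mathcal F(s_0\star s_0')\big)$.
- Halving: $(\mathcal Fs,\ \mathcal F(s_0+s_0))$.
- $\Pi_j$: take the $\star$-product of both signals with a carrier of frequency $\lambda_j-\xi$, and then with a carrier of frequency $\Omega$.

The construction uses only the frequencies, and never needs to compute $c$ or $\theta_j$. All frequencies have modulus at most $\Xi=2^{S+2}\Omega$.

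*Envelopes.* All exponents in the envelopes have modulus at most $2^S$. Take $\rho\ge2^{S+4}$. On such polynomials, in the operator norm induced by $\|\cdot\|_1$,

$$T_\xi=I+O(2^S/\rho)\quad(\xi\ge\Omega),\qquad T_{\lambda_j}=\Pi_j+O(2^S/\rho).\tag{11}$$

The first estimate follows from $|k\cdot\omega|\le2^{S+1}\Omega/\rho$. For the second, a monomial kept by $\Pi_j$ has $|k\cdot\omega|\le2^{S+1}\lambda_j/\rho$, while every other monomial has $|k\cdot\omega|\ge\rho\lambda_j/2$.

By (10) and (11), a circuit operation turns a bound $\|\hat f-f\|_1\le\delta\le1$ on its inputs into a bound $O(\Theta\delta+\Theta^22^S/\rho)$ on its output. We can therefore choose $\log\rho$ polynomial so that $\|\hat f-f\|_1\le1/8$ throughout the circuit.

Let $(s,s_0)$ represent the output $f=\pm1$, and put $w=\operatorname{Re}(s\star\bar s_0)$. By (10), the signal $s\star\bar s_0$ has frequency zero and a positive real amplitude $c$. Its envelope is $T_0^2T_\xi\hat f$. Both operators fix constants, with $\|T_0\|\le1$ and $\|T_\xi\|\le2$. So this envelope is within $1/4$ of $f$.

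*Errors.* The total number of signal operations after the initial carrier is polynomial and does not depend on $p$. Envelopes have norm $O(\Theta)$, and the denominator in (10) has modulus $O(\Xi^4)$. By (9), each operation turns input errors $\epsilon\le1$ into an output error

$$O\big(\Xi^4\Theta^2(\epsilon+8^{-p})\big).$$

The initial error is zero. A polynomial choice of $p$ therefore keeps all errors below $1/4$. Then $\|w/c-f\|\le1/2$, so $w$ has the sign of $f$ everywhere. ∎

*Proof of Theorem 3.3.* Add a last regime with $A_0=-\frac12$, $M=0$ and $B_0=(1,0)$. Let it jump at rate 1 to the regime carrying $w$. Its signal satisfies

$$-\dot s=w+s^2.\tag{12}$$

The earlier regimes form a closed set for the chain. By Lemmas 2.4 and 3.7, any stabilizing solution agrees on them with the signals constructed above.

If $\Phi$ is false, then $\dot s\le-\min w<0$. So (12) has no bounded solution.

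If $\Phi$ is true, the interval $\big[-\sqrt{\max|w|},-\sqrt{\min|w|}\,\big]$ is invariant under the backward flow of (12). The period map has a fixed point in it, which gives a periodic solution $s<0$. The new diagonal entry of the closed-loop moment system is $2s<0$. That system is still triangular, so the solution is stabilizing.

All coefficients satisfy the restrictions in the theorem. ∎

## 4 Tractable Cases and Limitations

The next proposition uses known numerical methods. It shows that the hardness of Existence in Theorem 3.1(2) needs periodicity, control and switching together.

**Proposition 4.1.** *For regulators with $r=0$ and piecewise constant coefficients, Existence is solvable in polynomial time in each of the following cases: (a) the coefficients are constant; (b) $B_0=0$; (c) $N=1$.*

*Proof.* Write $A_i$ and $B_i$ for the drift and input matrices.

(a) Consider the LMIs [5]

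$$P_i\succ0,\qquad A_iP_i+P_iA_i^\top+B_iZ_i+Z_i^\top B_i^\top+\sum_jq_{ji}P_j\prec0.$$

A solution gives the stabilizing feedback $Z_iP_i^{-1}$. So the LMIs are infeasible when there is no stabilizing solution.

In the $K$-regular case, let $P_i$ be the closed-loop moment $\mathbb E\int_0^\infty xx^\top\mathbf 1_{\eta_t=i}\,dt$, summed over all initial regimes and coordinate vectors. With $Z_i=F_{\tilde X}(i)P_i$, the second matrix equals $-I$, and $\kappa^{-O(1)}I\preceq P_i\preceq\kappa^{O(1)}I$. The feasible set thus contains a ball of radius $\kappa^{-O(1)}$ within distance $\kappa^{O(1)}$ of the origin. The ellipsoid method [19] distinguishes the two cases.

(b), (c) Let $H_T$ be the tuple of optimal cost matrices on $[0,T]$, where $T=2\pi\cdot2^k$ and $k$ is a large multiple of $\lceil\log\kappa\rceil$. In the $K$-regular case, $\|H_T\|\le K$.

Conversely, suppose $\|H_T\|\le2K$. Every trajectory satisfies

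$$\Big|\frac d{dt}|x|^2\Big|\le\kappa^{O(1)}(|x|^2+|u|^2).\tag{13}$$

So along optimal trajectories, the sum of $\mathbb E|x(2\pi l)|^2$ over $l\le2^k$, all initial regimes and all coordinate vectors is at most $\kappa^{O(1)}$. For some $l$, the optimal control therefore halves the mean square of every initial state by time $2\pi l$. Repeating this control gives a finite cost, and Lemma 2.6 applies. It thus suffices to certify $\|H_T\|\le2K$ in the $K$-regular case.

In case (b), the backward flow over an interval is an affine map. By (2) and (13), its coefficients are bounded by $\kappa^{O(1)}$ on every interval.

In case (c), the flow has the form $X\mapsto H+E^\top X(I+GX)^{-1}E$ [6, 7]. Here $H$ is the optimal cost on the interval and $E$ is the optimal transition matrix. The matrix $G\succeq0$ solves $\dot G=AG+GA^\top+BB^\top-G^2$ from zero. All three are bounded by $\kappa^{O(1)}$. Consecutive intervals compose by

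$$E=E_2VE_1,\qquad H=H_1+E_1^\top H_2VE_1,\qquad G=G_2+E_2VG_1E_2^\top,$$

where $V=(I+G_1H_2)^{-1}$ has norm at most $1+\|G_1\|\|H_2\|$.

In both cases, a composition magnifies errors by at most $\kappa^{O(1)}$. Compute the flow on very short intervals by Taylor series. Then double within each piece, compose the pieces, and double the period $k$ times. This uses polynomially many compositions, so polynomial precision suffices. Carry rigorous error bounds, and reject if an intermediate bound is exceeded or $\|H_T\|\le2K$ is not certified. ∎

The two lower bounds have different scopes. Theorem 3.1 tolerates a large approximation error, but its instances have exponentially separated time scales and an exponentially large $K$. It does not exclude algorithms that are polynomial in the magnitudes of the data and of $K$.

Theorem 3.3 has bounded data, but it concerns the exact boundary of solvability, and its instances lie extremely close to that boundary. We prove no upper bound for the exact existence problem when no condition bound is supplied.

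## References

[1] Y. Wang. A convergent algorithm based on deterministic approximation for a large class of regime-switching generalized stochastic game-theoretic Riccati differential equations. arXiv:2511.06920, 2025.

[2] V. Dragan, S. Aberkane, T. Morozan. On the bounded and stabilizing solution of a generalized Riccati differential equation arising in connection with a zero-sum linear quadratic stochastic differential game. *Optim. Control Appl. Methods* 41, 2020.

[3] V. Dragan, S. Aberkane. Computing the stabilizing solution of a large class of stochastic game theoretic Riccati differential equations: a deterministic approximation. *SIAM J. Control Optim.* 55, 2017.

[4] V. Dragan, T. Morozan, A.-M. Stoica. *Mathematical Methods in Robust Control of Linear Stochastic Systems*, 2nd ed. Springer, 2013.

[5] M. Ait Rami, L. El Ghaoui. LMI optimization for nonstandard Riccati equations arising in stochastic control. *IEEE Trans. Automat. Control* 41, 1996.

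[6] B. D. O. Anderson. Second-order convergent algorithms for the steady-state Riccati equation. *Internat. J. Control* 28, 1978.

[7] L. Ljung, T. Kailath, B. Friedlander. Scattering theory and linear least squares estimation, Part I: Continuous-time problems. *Proc. IEEE* 64, 1976.

[8] V. D. Blondel, J. N. Tsitsiklis. A survey of computational complexity results in systems and control. *Automatica* 36, 2000.

[9] C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.* 12, 1987.

[10] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, M. Shirmohammadi. On the complexity of value iteration. *Proc. ICALP*, 2019.

[11] A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Comput. Complexity* 19, 2010.

[12] J. Wang, Y. Wang, B. Li, J.-P. Liu, Z. Ji. Near-optimal quantum algorithm and complexity analysis for Riccati problems. arXiv:2609.37207, 2026.

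[13] M. Serry, J. Liu. Succinct infinite-horizon Lyapunov and LQR value problems are BQP-complete. arXiv:2611.12757, 2026.

[14] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *Proc. STOC*, 1973.

[15] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. System Sci.* 4, 1970.

[16] D. A. Plaisted. Some polynomial and integer divisibility problems are NP-hard. *SIAM J. Comput.* 7, 1978.

[17] A. Shamir. IP = PSPACE. *J. ACM* 39, 1992.

[18] K. Etessami, M. Yannakakis. Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. *J. ACM* 56, 2009.

[19] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
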